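# Optimal Classification of Noisy Spatial Data From Training Samples of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of blurred spatial signals observed in correlated noise on a growing grid. Carroll, Delaigle, and Hall (2012) found the error of the centroid classifier after linear filtering, in a regime where training sample size has no first-order effect. For periodic linear noise with four moments and uniformly small mean differences, we extend their uniform formula to training samples of any size. Under nondegeneracy and centering conditions, the extension covers nonlinear transformations that act on all the observations jointly.

For equal priors, equal sample sizes $n$, and innovations with finite Fisher information, we then obtain the exact asymptotic minimax error over all classifiers. When $n$ is fixed it is governed by a constant that the Fisher information does not determine. Data-driven classifiers attain it without knowledge of the noise, even with one training observation per population. For fixed $n$, attainment requires polynomial decay conditions, and either symmetric noise or mean functions with equal spatial averages.

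**Keywords:** Centroid classifier; Incidental parameters; Minimax error; Nonlinear transformation; Small samples; Spatial data

## 1. INTRODUCTION

We wish to assign a noisy spatial function $Y$, recorded at $N$ grid points, to one of two populations. Training data $Y_{ij}=T\mu_j+R\xi_{ij}$, $1\le i\le n_j$, are available from population $\Pi_j$. The operator $T$ blurs the signal $\mu_j$, and the convolution $R$ turns white noise into correlated noise. The signals, the operators and the noise distribution are all unknown. In imaging and remote sensing, $N$ is typically large and $n_1,n_2$ are small.

Carroll, Delaigle, and Hall (2012), henceforth CDH, proposed filtering such data before applying the centroid classifier. Their Theorem 1 approximates the error rate uniformly over a family of linear filters, and implies that $R^{-1}$ is the best filter. Their formula does not involve $n_1$ or $n_2$, so it describes samples large enough for estimation of the means to be harmless. They also remark that the best transformation need not be linear.

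The effect of small samples on high-dimensional classifiers has a substantial literature. It includes Bickel and Levina (2004), Aoshima and Yata (2014) and, for Gaussian spatial data, Li, Zhang, and Maiti (2020). Closest to our problem, Hall and Pham (2010) showed that the scale-adjusted centroid classifier of Chan and Hall (2009) is minimax optimal in rate, even for fixed samples. Their lower bound is for Gaussian noise and does not identify the limiting error. Ingster, Pouet, and Tsybakov (2009) located the boundary between perfect and impossible classification of sparse shifts in independent noise, including some non-Gaussian cases.

A second line of work exploits non-Gaussian noise through its score function. Examples are adaptive estimation (Stone 1975) and detection of weak signals in colored noise (Kay and Sengupta 1993; Zschetzsche et al. 2026). Those methods do not face an unknown background value at every site. With fixed training samples the background cannot be estimated consistently, and it plays the part of the incidental parameters of Neyman and Scott (1948).

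We shall transform the new observation and the training data together, through their differences. Theorem 1 gives the error of such classifiers, uniformly over infinite-dimensional families, with no relation imposed between $N$ and the sample sizes. The CDH formula is a limiting case. Theorems 2 and 3 show that, for equal priors and $n_1=n_2=n$, the minimax error is $\Phi\{-u^*(\rho)\}+o(1)$, where
$$
u^*(\rho)=\frac12\Big(\frac1{I\rho^2}+\frac{2N}{n\,\kappa_n\,\rho^4}\Big)^{-1/2}. \tag{1.1}
$$
Here $\rho$ is the distance between the whitened means, $I$ is the Fisher information of the innovations, and $\kappa_n$ is defined at (3.5). For fixed $n$ only the second term matters, and $\kappa_n/I^2$ can be arbitrarily small. The bound is attained without knowing the noise. These results assume periodic linear noise with four moments, finite $I$, and uniformly small mean differences. For fixed $n$, attainment also needs the decay and centering conditions of Theorem 3(a).

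Section 2 describes the model and the classifiers, Section 3 states the theory, and Section 4 works out an example. Proofs are in the Appendix.

## 2. METHODS

### 2.1 Model and Classification Problem

Let $\mathcal D=\{-p,\dots,p\}^d$ and $N=\#\mathcal D$. Functions on $\mathcal D$ are extended periodically to $\mathbb Z^d$; this replaces the support condition that CDH use to remove edge effects. We observe
$$
Y_{ij}=m_j+\varepsilon_{ij},\qquad \varepsilon_{ij}=R\xi_{ij}=\omega*\xi_{ij},\qquad 1\le i\le n_j,\quad j=1,2, \tag{2.1}
$$
where the means $m_j=T\mu_j$ are arbitrary functions on $\mathcal D$. The new observation $Y$ follows the same model, with noise $\varepsilon_0=R\xi_0$. Put
$$
\Delta=m_1-m_2,\qquad \delta=R^{-1}\Delta,\qquad \tau=n_1^{-1}+n_2^{-1},\qquad s^2=\|\Delta\|^2+N\tau .
$$
We write $\|\cdot\|$ for the Euclidean norm on $\mathcal D$, $|h|$ for the maximum norm of a lag, and $\varphi_g(t)=\sum_hg(h)e^{ih^{\mathrm T}t}$. Sums and minima over $t$ run over the $N$ Fourier frequencies of $\mathcal D$.

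Let $e_j$ be the probability of misclassifying $Y\in\Pi_j$, conditional on the training data. The overall error under equal priors is $\mathrm{err}=E(e_1+e_2)/2$.

### 2.2 Transforming the Data Jointly

A *contrast of order* $k$ is a function $H(x_0;x_{11},\dots,x_{k1};x_{12},\dots,x_{k2})$ of finitely many values of $2k+1$ fields, with three properties:

1. It is unchanged when the same field is added to every argument.
2. It changes sign when the two groups of $k$ arguments are interchanged.
3. It has bounded, continuous partial derivatives of orders two and three.

Let $\|H\|$ be the sum of the absolute values of its first partial derivatives at zero, plus the sum of the supremum norms of its second and third partial derivatives.

Insert $Y$ for $x_0$, and $k$ distinct training observations from each population for the other arguments. Write $H(r)$ for the value obtained when all these fields are shifted by $r$. Let $S$ be the average of $\sum_{r\in\mathcal D}H(r)$ over all ordered choices of training observations. We assign $Y$ to $\Pi_1$ if and only if $S>0$.

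For example, let $Q^{-1}$ be a convolution and write $z=Q^{-1}x(0)$ for each argument $x$. Then
$$
H=(z_0-z_{12})(z_0-z_{22})-(z_0-z_{11})(z_0-z_{21}) \tag{2.2}
$$
gives the scale-adjusted centroid classifier for the filtered data.

### 2.3 Choosing the Transform in Practice

**2.3.1 Candidates.** Let $\mathcal F_k$ be the set of real trigonometric polynomials $\chi$ on $\mathbb R^{2k+1}$ with rational coefficients and frequencies, which have properties 1 and 2 and are symmetric within each group. Let $G$ be convolution with a finitely supported rational kernel $g$. A *candidate* is a contrast
$$
H=\chi\{Gx_0(0);Gx_{11}(0),\dots,Gx_{k2}(0)\},\qquad \chi\in\mathcal F_k. \tag{2.3}
$$
There are countably many candidates, and we fix an enumeration. Write $\partial\chi$ for the sum of the derivatives of $\chi$ in its last $k$ arguments. For the rest of Section 2, $n_1=n_2=n$.

**2.3.2 Fixed samples.** Cross-validation cannot estimate error rates consistently when $n$ is fixed, so we average over space instead. Among the first $\log N$ candidates of order $n$, retain those for which the range of $g$, the norm $\|g\|_1$, and $\chi$ and its partial derivatives up to order three are all bounded by $\log N$.

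Let $X(r)$ and $X''(r)$ be the values of $\chi$ and $\partial^2\chi$ at $\{GY(r);GY_{11}(r),\dots,GY_{n2}(r)\}$. With $\ell=\exp\{(\log N)^{1/2}\}$ and $D=Y_{11}-Y_{12}$, put
$$
\hat c=\frac1{2N}\sum_rX''(r),\qquad \hat v=\frac1N\sum_{|h|\le\ell}\sum_rX(r)X(r+h),
$$
$$
\hat\gamma(t)=\frac1{2N}\sum_{|h|\le\ell}\cos(h^{\mathrm T}t)\sum_rD(r)D(r+h),
$$
$$
\hat{\mathcal E}=\frac{\hat c_+\,\min_t\{|\varphi_g(t)|^2\hat\gamma(t)\}_+}{(\hat v_++1/\log N)^{1/2}}. \tag{2.4}
$$
Add to each $\hat{\mathcal E}$ an independent uniform variable on $(0,1/\log N)$, and classify using the candidate with the largest total. Call this classifier $\mathcal C_{\rm sp}$.

**2.3.3 Growing samples.** Hold out $\lceil n^{1/2}\rceil$ observations from each population. From the remainder, build the classifiers given by the first $\log n$ candidates of order at most $n/2$. Use one that makes the fewest errors on the held-out data, and call it $\mathcal C_{\rm cv}$.

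## 3. THEORY

### 3.1 Main Assumptions

Limits are taken as $N\to\infty$. The means and the sample sizes may depend on $N$ in any way.

**(A1)** The innovations are independent copies of a fixed variable $\xi$ with $E\xi=0$, $E\xi^2=1$ and $E\xi^4<\infty$. The kernel $\omega$ is fixed and absolutely summable, and $\varphi_\omega$ has no zeros.

**(A2)** $\|\Delta\|_\infty=o\{\min(1,s)\}$.

**(A3)** $\xi$ has an absolutely continuous density $f$, and $I=E\psi(\xi)^2<\infty$, where $\psi=-f'/f$.

By Wiener's lemma, (A1) implies that $R^{-1}$ has an absolutely summable kernel. Hence $\|\delta\|\asymp\|\Delta\|$ and $\|\delta\|_\infty\asymp\|\Delta\|_\infty$.

For a contrast $H$, let $\partial_h=\sum_i\partial/\partial x_{i2}(h)$. In the following definitions, $H$ and its derivatives are evaluated at pure noise. Put
$$
M=\frac12\sum_{h,h'}E(\partial_h\partial_{h'}H)\sum_r\Delta(r+h)\Delta(r+h'),
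$$
$$
L=-\sum_{r,h}\Delta(r+h)\big[E\{\partial_hH(r)\mid\varepsilon_0\}-E\partial_hH\big].
$$
Let $S^0$ be the version of $S$ computed from pure noise, and define
$$
\zeta=E(S^0\mid\text{training data}),\qquad \sigma^2=\operatorname{var}(S^0-\zeta+L),\qquad \sigma_0^2=\operatorname{var}\zeta .
$$
We use the centering condition
$$
\Big(\sum_hE\partial_hH\Big)\sum_r\Delta(r)=0. \tag{3.1}
$$
It always holds for (2.2). It holds for every $H$ if $\sum_r\Delta(r)=0$, and for every even $H$ if $\xi$ is symmetric.

### 3.2 Asymptotic Formula for Error Rate

Let $H_1,H_2,\dots$ be contrasts of a common order $k\le\min(n_1,n_2)$, and put $H_\theta=\sum_l\theta_lH_l$. The parameter set $\Theta$ may depend on $N$, but lies in a fixed set $\{\theta:|\theta_l|\le\bar\theta_l\text{ for all }l\}$ with $\sum_l\bar\theta_l\|H_l\|<\infty$.

**Theorem 1.** *Assume (A1), (A2), and (3.1) for each $H_l$. Suppose that $M_\theta\ge c\|\Delta\|^2$ on $\Theta$ for a constant $c>0$, and let $j=1$ or $2$.*

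*(a) If $\sigma_\theta^2+\sigma_{0\theta}^2\ge cs^2$ on $\Theta$, then*
$$
\sup_{\theta\in\Theta}\Big|Ee_j(\theta)-\Phi\Big\{-\frac{M_\theta}{(\sigma_\theta^2+\sigma_{0\theta}^2)^{1/2}}\Big\}\Big|\to0. \tag{3.2}
$$

*(b) If $\sigma_\theta^2\ge cs^2$ on $\Theta$, then, in probability,*
$$
\sup_{\theta\in\Theta}\Big|e_j(\theta)-\Phi\Big\{-\frac{M_\theta-(-1)^j\zeta_\theta}{\sigma_\theta}\Big\}\Big|\to0. \tag{3.3}
$$

Thus small training samples have two effects. They inflate $\sigma$, and they shift the decision threshold by the random amount $\zeta$. For the centroid classifier, the second effect disappears as soon as both sample sizes diverge.

### 3.3 Centroid Classifier

Let $Q_\theta^{-1}$ have kernel $q_\theta$, where $\sum_h\sup_\theta|q_\theta(h)|<\infty$ and $\inf_{\theta,t}|\varphi_{q_\theta}(t)|>0$. This includes the family used numerically by CDH. Let $\hat\delta$ be the unitary discrete Fourier transform of $\delta$, and put $\lambda_\theta=|\varphi_{q_\theta}\varphi_\omega|^2$.

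**Corollary 1.** *Assume (A1), (A2) and $n_1,n_2\ge2$. Then (3.2) and (3.3) hold for the classifier (2.2). If $n_1,n_2\to\infty$, however slowly, then $\sup_\theta|e_j(\theta)-\Phi\{-u(\theta)\}|\to0$ in probability, where*
$$
u(\theta)=\frac{\sum_t|\hat\delta(t)|^2\lambda_\theta(t)}{2\big[\sum_t\{|\hat\delta(t)|^2+\tau\}\lambda_\theta(t)^2\big]^{1/2}}. \tag{3.4}
$$
*If $N\tau=o(\|\Delta\|^2)$, the last conclusion also holds for the ordinary centroid classifier, and $\tau$ may be deleted from (3.4).*

The final assertion is the conclusion of Theorem 1 of CDH, with sums in place of integrals. In that case $u(\theta)$ is largest at $Q=R$, where it equals $\|\delta\|/2$.

**Remark 1.** The regularity conditions of CDH are in a supplement that was not available to us, so we compare conclusions rather than hypotheses. We do not treat their truncated inverses. Display (3.7) of their author manuscript lacks the factor $1/2$ and has a lower power of $|\varphi_\omega|$ in the denominator. Form (3.4) is the one that yields their conclusion that $Q=R$ is best.

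### 3.4 The Least Attainable Error

From now on $n_1=n_2=n$ and (A3) holds. At a single site, let $\mathcal G$ be the $\sigma$-field generated by the differences among the $2n+1$ innovations $\xi_0,\xi_{ij}$. Define
$$
\Lambda=\psi(\xi_0)\sum_{i=1}^n\{\psi(\xi_{i1})-\psi(\xi_{i2})\},\qquad \kappa_n=\frac1{2n}E\big\{E(\Lambda\mid\mathcal G)^2\big\}. \tag{3.5}
$$
Conditioning on $\mathcal G$ expresses the cost of the unknown background. Also put
$$
\kappa_n^{\rm lin}=\Big(1+\frac1{2n}+\frac{E\xi^4-3}{4n^2}\Big)^{-1}.
$$

**Proposition 1.** *Under (A1) and (A3), $\kappa_n^{\rm lin}\le\kappa_n\le I^2$, and $\kappa_n\to I^2$ as $n\to\infty$. For Gaussian noise, $\kappa_n=\kappa_n^{\rm lin}=2n/(2n+1)$.*

Let $\mathcal M(\rho)$ be the set of pairs $(m_1,m_2)$ for which $\|\delta\|\ge\rho$, $\|\delta\|_\infty\le N^{-1/5}$ and $\sum_r\delta(r)=0$.

**Theorem 2.** *Assume (A1) and (A3). Let $n\ge1$ and $\rho>0$ depend on $N$ in any way such that $u^*(\rho)$, defined at (1.1), is bounded. Then*
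$$
\inf_{\mathcal C}\ \sup_{\mathcal M(\rho)}\ \mathrm{err}(\mathcal C)\ \ge\ \Phi\{-u^*(\rho)\}-o(1).
$$
*The infimum is over all classifiers, including randomized ones and those that know $R$, $f$ and $\rho$.*

### 3.5 Optimality of the Empirical Classifiers

**Theorem 3.** *Assume (A1), (A3) and $\liminf u^*(\|\delta\|)>0$. Then*
$$
\mathrm{err}(\mathcal C)\le\Phi\{-u^*(\|\delta\|)\}+o(1)
$$
*in each of the following cases.*

*(a) $\mathcal C=\mathcal C_{\rm sp}$ and $n\ge1$ is fixed. For some $\beta>0$, $\sum_h|h|^\beta|\omega(h)|<\infty$ and $\|\Delta\|_\infty=O(N^{-\beta})$. Either $\sum_r\Delta(r)=0$, or $\xi$ is symmetric and only even functions $\chi$ are enumerated.*

*(b) $\mathcal C=\mathcal C_{\rm cv}$, $n\to\infty$ and $\|\Delta\|_\infty\to0$.*

Theorem 3 holds along every sequence of means, and $u^*$ is increasing. So it holds uniformly over $\mathcal M(\rho)$, and the bound in Theorem 2 is exact when $u^*(\rho)$ is also bounded away from zero and $\omega$ satisfies the condition in (a). For fixed $n$ the minimax error is then
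$$
\Phi\big\{-\rho^2(n\kappa_n/8N)^{1/2}\big\}+o(1). \tag{3.6}
$$
The ordinary centroid classifier applied after $R^{-1}$ has error (3.6) with $\kappa_n^{\rm lin}$ in place of $\kappa_n$, when $\|\delta\|=\rho$; see Section A.4.

In the CDH regime $N/n=o(\rho^2)$, we have $u^*\sim I^{1/2}\rho/2$, whereas their best filter gives $\rho/2$. Since $I>1$ unless $\xi$ is Gaussian, their optimum is strictly improved for all other noise laws satisfying (A1) and (A3).

**Remark 2.** The results are asymptotic and give no rates. The enumeration in Section 2.3 establishes attainability, and we do not claim that it is computationally efficient.

## 4. NUMERICAL ILLUSTRATION

Let $\xi$ be the standardized logarithm of a gamma variable with shape $a$, a usual model for log-intensities under speckle. The ratio $\kappa_n/I^2$ is unaffected by location and scale, so we may work with $\log W$, where $W$ is gamma. Then $\psi=W-a$ and $I=a$.

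Put $A=(2n+1)a$. The sum of the $2n+1$ gamma variables at a site is gamma with shape $A$, and it is independent of their proportions, which generate $\mathcal G$. Let $P_0,P_1,P_2$ be the shares of the new observation and of the two samples. Then
$$
E(\Lambda\mid\mathcal G)=A\{(A+1)P_0-a\}(P_1-P_2).
$$
Now $P_1-P_2=(1-P_0)(2B-1)$, where $P_0\sim\mathrm{Beta}(a,2na)$ and $B\sim\mathrm{Beta}(na,na)$ are independent. Evaluating beta moments gives
$$
\frac{\kappa_n}{I^2}=\frac{A\{(A+1)^2-a(A-1)\}}{(A+1)(A+2)(A+3)}.
$$
For fixed $n$ this tends to $0$ as $a\to0$, and to the Gaussian value $2n/(2n+1)$ as $a\to\infty$. Therefore problems with the same $n$, $N$ and $I\rho^2$ can have different minimax errors.

The table gives values for $a=1$, where $I=\pi^2/6$ and $E\xi^4-3=2.4$. Its last row is the limit (3.6) when the whitened centroid classifier has limiting error 10%. All entries come from the formulas above, not from simulation.

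| $n$ | 1 | 2 | 10 | 25 |
|---|---|---|---|---|
| $\kappa_n/I^2$ | 0.350 | 0.476 | 0.802 | 0.909 |
| $\kappa_n$ | 0.947 | 1.288 | 2.171 | 2.461 |
| $\kappa_n^{\rm lin}$ | 0.476 | 0.714 | 0.947 | 0.979 |
| Minimax error | 3.5% | 4.3% | 2.6% | 2.1% |

## APPENDIX: PROOFS

### A.1 Preliminary Bounds

We write $C$ for generic constants and $d_1$ for the Wasserstein-1 distance. The first lemma uses the dependence measure of Wu (2005).

**Lemma 1.** *Let $F_r$, $r\in\mathcal D$, be $C^1$ functions of finitely many values $x_a$ of $2k+1$ fields, with $|\partial F_r/\partial x_a|\le\gamma_a+\sum_b\gamma_{ab}|x_b|$. Put $\Gamma=\sum\gamma_a+\sum\gamma_{ab}$. Let $X_r$ be $F_r$ evaluated at independent fields $\omega*\xi$ shifted by $r$, and let $w$ be nonrandom.*

*(a) We have $\operatorname{sd}\{\sum_rw(r)X_r\}\le C\Gamma\|w\|$.*

*(b) Suppose also that the second derivatives of $F_r$ are bounded by $\gamma_{ab}$. Obtain $X_r'$ by replacing $\omega$ with $\omega'$ and $\xi$ with $\xi'$, where $\xi'$ is $\xi$ itself or $\xi$ clipped at a fixed level. If $\eta=\|\omega-\omega'\|_1+\|\xi-\xi'\|_{L^4}\le1$, then*
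$$
\operatorname{sd}\Big\{\sum_rw(r)(X_r-X'_r)\Big\}\le C\Gamma\eta\|w\|.
$$
*The constants depend only on $k$, $\|\omega\|_1$ and $E\xi^4$.*

*Proof.* Let $D_{iy}X$ be the change in $X$ when the innovation of field $i$ at site $y$ is resampled. Expand $X$ in martingale differences over the innovations. Each difference is a conditional expectation of some $D_{iy}X$, so orthogonality gives
$$
|\operatorname{cov}(X,\tilde X)|\le\sum_{i,y}\|D_{iy}X\|_{L^2}\|D_{iy}\tilde X\|_{L^2}. \tag{A.1}
$$
Let $\bar\omega$ be the periodization of $|\omega|$. The mean value theorem and Hölder's inequality give
$$
\|D_{iy}X_r\|_{L^2}\le\lambda_i(r-y):=C\sum_{a=(i,h)}\Big(\gamma_a+\sum_b\gamma_{ab}\Big)\bar\omega(r+h-y), \tag{A.2}
$$
and $\sum_i\|\lambda_i\|_1\le C\Gamma$. The covariance matrix of $(X_r)$ therefore has absolute row sums at most $C\Gamma^2$, which proves (a).

For (b), write $D_{iy}X_r$ and $D_{iy}X'_r$ as integrals of the gradient along the segments joining the original and resampled arguments. Corresponding points on the two segments differ by at most $C\eta$ in $L^4$, coordinatewise. The two increments of coordinate $(i,h)$ differ in $L^4$ by at most $C\omega^\dagger(r+h-y)$, where $\omega^\dagger$ is the periodization of $\eta|\omega|+|\omega-\omega'|$. Hence (A.2) holds for $X_r-X'_r$ with $\omega^\dagger$ in place of $\bar\omega$. Since $\|\omega^\dagger\|_1\le C\eta$, the argument for (a) applies. ∎

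Next, let $V$ be a function of $\xi_0$ and of $k$ training fields from each sample, and let $\bar V$ be its average over all choices. Disjoint choices give conditionally independent terms, given $\xi_0$. Two random choices overlap with probability at most $k^2\tau$. Thus
$$
E\{\bar V-E(V\mid\xi_0)\}^2\le k^2\tau\operatorname{var}V. \tag{A.3}
$$

Finally, suppose centered variables $X_r$ have a dependency graph with neighborhoods of size at most $K$. Put $\varsigma^2=\operatorname{var}\sum X_r$ and $A_q=\sum E|X_r|^q$. Ross (2011, sec. 3.2) proves that
$$
d_1\Big\{\sum X_r,N(0,\varsigma^2)\Big\}\le C\big(K^2A_3/\varsigma^2+K^{3/2}A_4^{1/2}/\varsigma\big),
$$
with $C$ absolute. The distance is also at most $2\varsigma$. Together these bounds give
$$
d_1\Big\{\sum X_r,N(0,\varsigma^2)\Big\}\le C\big\{(K^2A_3)^{1/3}+(K^3A_4)^{1/4}\big\}. \tag{A.4}
$$

### A.2 Proof of Theorem 1

*Step 1: Expansion.* Fix a contrast $H$ and let $Y\in\Pi_1$. By property 1, the arguments may be taken to be $(\varepsilon_0;\varepsilon_{\cdot1};\varepsilon_{\cdot2}-\Delta)$. By property 2, $E(S^0\mid\xi_0)=0$. A second-order Taylor expansion and (3.1) give
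$$
|ES-M|\le C\|H\|\,\|\Delta\|_\infty\|\Delta\|^2. \tag{A.5}
$$
For one choice of training observations, write $\sum_rH(r)=V^0+V^1+V^2$. Here $V^0$ is the value at pure noise, $V^1=-\sum_{r,h}\Delta(r+h)\partial_hH(r)$, and $V^2$ is the Taylor remainder.

Apply Lemma 1(a) to $H$, to $\partial_hH$, and to the shifted functions $\partial_h\partial_{h'}H$ in the integral form of $V^2$. This bounds the standard deviations of $V^0$, $V^1$ and $V^2$ by $C\|H\|$ times $N^{1/2}$, $\|\Delta\|$ and $\|\Delta\|_\infty\|\Delta\|$, respectively.

Now $L=E(V^1\mid\xi_0)-EV^1$ and $\tau^{1/2}\|\Delta\|\le s\|\Delta\|_\infty$. So (A.3) yields
$$
S=ES+S^0+L+\varrho,\qquad \|\varrho\|_{L^2}\le C\|H\|\,\|\Delta\|_\infty s, \tag{A.6}
$$
$$
\|S^0\|_{L^2}\le C\|H\|(N\tau)^{1/2},\qquad \|L\|_{L^2}\le C\|H\|\,\|\Delta\|. \tag{A.7}
$$
For $Y\in\Pi_2$, interchange the groups using property 2. The same statements hold with $-M$ in place of $M$.

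*Step 2: Normal approximation for one contrast.* Put $Z=(S^0-\zeta+L)/s$. We show that
$$
d_1\{\mathcal L(Z\mid\text{training data}),N(0,\sigma^2/s^2)\}\to0\quad\text{in probability}. \tag{A.8}
$$
Truncate $\omega$ to a finite set and clip $\xi$. By Lemma 1(b) and (A.3), this changes $S^0$, $\zeta$ and $L$ by at most $C\|H\|\eta s$ in $L^2$, where $\eta$ is arbitrarily small and does not depend on $N$. It therefore suffices to treat finitely supported $\omega$ and bounded $\xi$.

In that case $sZ=\sum_rX_r$, where $X_r$ collects the terms with index $r$. Each $X_r$ is conditionally centered and depends only on innovations within a fixed distance of $r$.

Given $\xi_0$, the average of $H(r)$ over choices is a mean of averages of $\lfloor\min(n_1,n_2)/k\rfloor$ independent, bounded, centered terms (Hoeffding 1963, sec. 5). Its fourth moment is thus $O(\tau^2)$. Consequently $EX_r^4\le Cw_r^4$, where $w_r^2=\tau+\sum_h\Delta(r+h)^2$ and $h$ runs over the lags on which $H$ depends.

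We have $\sum w_r^2\le Cs^2$. Also $\max w_r=o(s)$, by (A2) and $\tau\le s^2/N$. The conditional versions of $A_3$ and $A_4$ are therefore $o_P(s^3)$ and $o_P(s^4)$.

The conditional variance of $\sum X_r$ is a sum of terms $E(X_rX_{r'}\mid\text{training data})$ over neighboring pairs. These terms are again finitely dependent, so their sum has mean $\sigma^2$ and variance at most $C\sum w_r^4=o(s^4)$. Applying (A.4) conditionally proves (A.8).

Applying (A.4) unconditionally, without subtracting $\zeta$, shows in the same way that
$$
d_1[(S^0+L)/s,\ N\{0,(\sigma^2+\sigma_0^2)/s^2\}]\to0. \tag{A.9}
$$

*Step 3: Uniformity.* The quantities $S,M,S^0,\zeta,L,\varrho$ are linear in $H$. Summing (A.5)–(A.7) against $\bar\theta_l$ shows that $ES_\theta=\pm M_\theta\{1+o(1)\}$ uniformly in $\theta$, and that
$$
E\sup_\theta|\varrho_\theta|=o(s),\qquad E\sup_\theta|\zeta_\theta|=O(s).
$$
Given $\eta>0$, choose $\eta_l\ge0$ with $\sum\eta_l\|H_l\|\le\eta$, and a finite set of finitely supported sequences $\theta'$, such that each $\theta$ has a representative with $|\theta_l-\theta'_l|\le\eta_l$ for all $l$. This can be done independently of $N$, by taking $\eta_l=\bar\theta_l$ for large $l$.

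By (A.7), $E\sup_\theta|Z_\theta-Z_{\theta'}|\le C\eta$ and $|\sigma_\theta-\sigma_{\theta'}|\le C\eta s$. The same bounds hold for the quantities in (A.9). Hence (A.8) and (A.9) are uniform in $\theta$.

The assumed lower bounds on the variances make the approximating normal densities uniformly bounded. So convergence in $d_1$ implies uniform convergence of distribution functions. Finally, multiplying $M_\theta$ by $1+o(1)$ has a uniformly negligible effect on the normal probabilities, because $\sup_\theta|\zeta_\theta|/s=O_P(1)$. This proves (3.2) and (3.3). ∎

### A.3 Proof of Corollary 1

Expanding (2.2) in the products $q_\theta(h)q_\theta(h')$ gives the representation required in Theorem 1. Each term satisfies (3.1), since its first derivatives are linear in centered noise.

Write $Z_0,Z_{ij}$ for the filtered noise fields. Then
$$
S^0-\zeta+L=2\langle Z_0,\ Q_\theta^{-1}\Delta+\bar Z_1-\bar Z_2\rangle ,
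$$
so that
$$
M_\theta=\sum_t|\hat\delta|^2\lambda_\theta,\qquad \sigma_\theta^2=4\sum_t(|\hat\delta|^2+\tau)\lambda_\theta^2 .
$$
As $\lambda_\theta$ is bounded away from zero, Theorem 1 applies.

For each term of the expansion, $\zeta$ is a difference of two degenerate $U$-statistics with standard deviation $O(\tau N^{1/2})$. Thus $E\sup_\theta|\zeta_\theta|=O(\tau^{1/2}s)$, which gives (3.4) when $\tau\to0$.

The ordinary centroid statistic differs from $S$ by $\hat t_2/n_2-\hat t_1/n_1$, where $\hat t_j$ is the trace of the $j$th filtered sample covariance matrix. This difference depends only on the training data and is $O_P(N\tau)$ uniformly in $\theta$. If $N\tau=o(\|\Delta\|^2)$, it is $o_P(M_\theta)$, and Step 3 absorbs it. That condition and (A2) also force $\tau\to0$, and make the term in $\tau$ in (3.4) negligible. ∎

### A.4 Efficient Contrasts and Proof of Proposition 1

In this section all functions are evaluated at the innovations of one site. Put $c(\chi)=\frac12E\partial^2\chi$. Under (A3), integration by parts gives $Eg'(\xi)=E\{g(\xi)\psi(\xi)\}$ for $C^1$ functions with $g(\xi)\in L^2$ and $g'(\xi)\in L^1$.

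Let $\chi$ on $\mathbb R^{2n+1}$ have properties 1 and 2, and be a trigonometric or quadratic polynomial. Write $\partial^{(0)},\partial^{(1)},\partial^{(2)}=\partial$ for the summed derivatives in its three groups of arguments. By property 1 their sum annihilates $\chi$, so
$$
\partial^{(0)}(\partial^{(1)}-\partial^{(2)})\chi=\{(\partial^{(2)})^2-(\partial^{(1)})^2\}\chi .
$$
Integrating by parts twice and using property 2, we obtain
$$
4c(\chi)=E(\chi\Lambda)=E\{\chi E(\Lambda\mid\mathcal G)\}\le(2n\kappa_nE\chi^2)^{1/2}. \tag{A.10}
$$
For $\chi=(x_0-\bar x_2)^2-(x_0-\bar x_1)^2$, we have $c(\chi)=1$ and $E\chi^2=8/(n\kappa_n^{\rm lin})$. Hence $\kappa_n\ge\kappa_n^{\rm lin}$. Since $\operatorname{var}L=o(N)$ for fixed $n$, Theorem 1(a) with $k=n$ also gives the centroid error stated after (3.6).

Jensen's inequality gives $\kappa_n\le I^2$. For Gaussian noise, $E(\Lambda\mid\mathcal G)=(\xi_0-\bar\xi)\sum_i(\xi_{i1}-\xi_{i2})$, where $\bar\xi$ averages all $2n+1$ innovations. The two factors are independent, so $\kappa_n=2n/(2n+1)$. The limit of $\kappa_n$ will follow from the next lemma.

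**Lemma 2.** *(a) For fixed $n$, the supremum of $c(\chi)/(E\chi^2)^{1/2}$ over $\chi\in\mathcal F_n$ with $E\chi^2>0$ is $(n\kappa_n/8)^{1/2}$. If $\xi$ is symmetric, even functions suffice.*

*(b) For each $\eta>0$ there are $k$ and $\chi\in\mathcal F_k$ with two properties. First, $E\partial\chi=0$ at any independent and identically distributed arguments. Second, writing $\bar\chi$ for the average of $\chi$ over choices from samples of size $n$, the numbers*
$$
c(\chi),\qquad \operatorname{var}E(\partial\chi\mid\xi_0),\qquad \lim_{n\to\infty}nE\bar\chi^2
$$
*lie within $\eta$ of $I^2/2$, $I^3$ and $2I^2$, respectively.*

*Proof.* Trigonometric polynomials with rational frequencies and coefficients are dense in $L^2$ of any probability law on a Euclidean space. Indeed, a function orthogonal to all of them defines a signed measure whose Fourier transform vanishes.

(a) Approximate $E(\Lambda\mid\mathcal G)$ by such a polynomial in the differences. The target is symmetric within groups and antisymmetric between them, and it is even if $\xi$ is symmetric. Imposing these symmetries by averaging cannot worsen the approximation. Now use (A.10).

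(b) Take such a polynomial $\tilde\psi$ close to $\psi$ in $L^2(f)$. Then $\alpha=E\tilde\psi'(\xi)$ and $b=\operatorname{var}\tilde\psi(\xi)$ are both close to $I$. Let $z$ be the average of the $x_{ij}$ with $3\le i\le k$, and put $\chi=UU'$, where
$$
U=\tilde\psi(x_0-z)-\tfrac12\tilde\psi(x_{21}-z)-\tfrac12\tilde\psi(x_{22}-z),\qquad U'=\tilde\psi(x_{11}-z)-\tilde\psi(x_{12}-z).
$$
Given $z$, the two factors involve independent arguments and have mean zero. Therefore
$$
E\partial\chi=0,\qquad c(\chi)=E(\partial U\,\partial U'),\qquad E(\partial\chi\mid\xi_0)=E(U\,\partial U'\mid\xi_0).
$$
As $k\to\infty$, $z\to0$ in probability, while $\partial z=1/2$. By bounded convergence, $c(\chi)\to\alpha^2/2$ and $\operatorname{var}E(\partial\chi\mid\xi_0)\to\alpha^2b$.

Also $E(\chi\mid\xi_0,\xi_{ij})=0$ for $i\ge2$. Hoeffding's (1948) variance formula, applied given $\xi_0$, yields
$$
\lim_{n\to\infty} nE\bar\chi^2=2E\{E(\chi\mid\xi_0,\xi_{11})^2\},
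$$
which tends to $2b^2$ as $k\to\infty$. Symmetrizing $\chi$ within groups places it in $\mathcal F_k$ and changes none of the quantities in the lemma. ∎

Apply (A.10) to $\bar\chi$, noting that $c(\bar\chi)=c(\chi)$. Letting $n\to\infty$ and then $\eta\to0$ gives $\liminf\kappa_n\ge I^2$. This completes the proof of Proposition 1. ∎

### A.5 Proof of Theorem 2

The proof joins the two hypotheses by a Gaussian interpolation, in the manner of Slepian (1962). Prior and sample scores are combined as in the van Trees inequality (Gill and Levit 1995). The resulting differential inequality is integrated as in proofs of Gaussian isoperimetry (Bakry and Ledoux 1996).

*Step 1: The prior.* Apply $R^{-1}$ to all the data. Let $P$ be the projection that removes the spatial average, and put $\nu=(1+N^{-1/4})\rho^2/(N-1)$. Take $\delta=P\gamma$, where the $\gamma(r)$ are independent $N(0,\nu)$. Let the whitened means be $\mu\pm\delta/2$, where the $\mu(r)$ are independent $N(0,a^2)$, independently of $\gamma$.

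By Proposition 1, $\inf_n\kappa_n>0$. Boundedness of $u^*$ then gives $\rho^2=O(N^{1/2})$, so $\nu=O(N^{-1/2})$. Gaussian tail bounds and Chebyshev's inequality show that $\mathcal M(\rho)$ has prior probability tending to one. It suffices to bound the Bayes error.

*Step 2: Reduction to differences.* Let $J(\mathbf x)\in[0,1]$ be the probability that a classifier chooses $\Pi_1$ at data $\mathbf x$. The function $E_\mu J(\mathbf x-x_0+\mu)$, with the shift applied to every observation, depends only on differences. It differs from $E_\mu J(\mathbf x+\mu)$ by at most the total variation distance between the two normal laws, which is at most $\|x_0\|/a$.

By taking $a$ large, we may therefore suppose that $J$ depends only on differences and that $\mu=0$. By approximation in $L^1$, we may also suppose that $J$ is smooth with bounded derivatives. For each $N$, these changes can be made to alter the error by at most $1/N$.

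*Step 3: Interpolation.* Fix $B\in[0,1]$ and let $\delta'$ be an independent copy of $\delta$. Keep the training data $\pm\delta/2+\xi_{ij}$. For $|t|\le1/2$, replace the new observation by
$$
t\delta+\{(1-B)(\tfrac14-t^2)\}^{1/2}\delta'+\xi_0 .
$$
Let $F(t)=EJ$. The Bayes error is $\{1-F(1/2)+F(-1/2)\}/2$.

Write $\nabla$ for the gradient in the new observation, and $\nabla_j$ for the sum of the gradients in sample $j$. Gaussian integration by parts in $\delta'$ gives, for $|t|<1/2$,
$$
F'(t)=E\langle\nabla J,\delta\rangle-t(1-B)\nu\,E\operatorname{tr}(P\nabla\nabla^{\mathrm T}J).
$$
Gaussian integration by parts in $\delta$ gives
$$
E\langle\nabla J,\delta\rangle=\nu E\operatorname{tr}\big[P\{\tfrac12(\nabla_1-\nabla_2)+t\nabla\}\nabla^{\mathrm T}J\big].
$$
Use the second identity on the fraction $1-B$ of $E\langle\nabla J,\delta\rangle$. The terms in $\nabla\nabla^{\mathrm T}J$ cancel. Each remaining term differentiates each observation at most once, so integration by parts in the innovations yields
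$$
F'(t)=E\big[J\,\big\langle P\{B\gamma+\tfrac12(1-B)\nu\,\Xi\},\ \psi(\xi_0)\big\rangle\big], \tag{A.11}
$$
where $\Xi=\sum_i\{\psi(\xi_{i1})-\psi(\xi_{i2})\}$ and $\psi$ acts sitewise.

*Step 4: The score is nearly normal.* Put $a_1=N\nu I$, $a_2=N\nu^2n\kappa_n/2$ and $B=a_2/(a_1+a_2)$. Then
$$
B^2a_1+(1-B)^2a_2=(a_1^{-1}+a_2^{-1})^{-1}=4u^*(\rho)^2+o(1). \tag{A.12}
$$
Since $\mathrm{Id}-P$ has rank one, deleting $P$ changes the inner product in (A.11) by a variable with second moment
$$
B^2\nu I+(1-B)^2\nu^2nI^2/2=O(N^{-1}).
$$
Moreover, $J$ depends on the innovations only through their sitewise differences. Conditioning on these and on $\gamma,\delta'$ gives $F'(t)=E(JX)+o(1)$, uniformly in $t$ and $J$, where
$$
X=\sum_r\Big[B\gamma(r)E\{\psi(\xi_0(r))\mid\mathcal G_r\}+\tfrac12(1-B)\nu E\{\Lambda(r)\mid\mathcal G_r\}\Big].
$$
The summands are independent, identically distributed and centered. The two parts of each are uncorrelated. By (A.12), $\varsigma^2=\operatorname{var}X\le4u^*(\rho)^2+o(1)$.

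The variables $\Lambda^2/n$ are uniformly integrable in $n$, because $\Lambda/n^{1/2}$ is the product of $\psi(\xi_0)$ and an independent normalized sum with finite variance. Conditional expectation preserves uniform square integrability. The summands, multiplied by $N^{1/2}$, are therefore uniformly square integrable. Lindeberg's theorem and the bounded variances give $d_1\{X,N(0,\varsigma^2)\}\to0$.

*Step 5: Integration.* For every $x$, we have $E(JX)\le E(X-x)_++xF(t)$. Replace $X$ by its normal approximation and take $x=-\varsigma\Phi^{-1}\{F(t)\}$. Whenever $0<F(t)<1$, this gives
$$
F'(t)\le\varsigma\,\Phi'[\Phi^{-1}\{F(t)\}]+o(1),
$$
uniformly in $t$ and $J$.

Clip $F$ to $[\eta,1-\eta]$ and apply $\Phi^{-1}$. The resulting function has derivative at most $\varsigma+o(1)$ almost everywhere. Consequently
$$
F(1/2)-F(-1/2)\le2\Phi(\varsigma/2)-1+2\eta+o(1).
$$
The Bayes error is thus at least $\Phi\{-u^*(\rho)\}-\eta-o(1)$, and $\eta>0$ is arbitrary. ∎

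### A.6 Proof of Theorem 3

For a candidate (2.3), $M=c\|G\Delta\|^2$, where $c=\frac12E\partial^2\chi$ is evaluated at the filtered noise. By Wiener's lemma, $g$ can be chosen so that $g*\omega$ is within any given $\eta$ of the unit point mass in $\ell^1$. Then $\|G\Delta-\delta\|\le\eta\|\delta\|$ and $\sup_t|\varphi_g\varphi_\omega-1|\le\eta$.

For fixed $\chi$, compare $c$, $S^0/(N\tau)^{1/2}$ and $L/\|\delta\|$ with their values under exact whitening. By the Lipschitz property of $\partial^2\chi$, Lemma 1 and (A.3), they differ from those values by $O(\eta)$ in $L^2$, uniformly in $N$ and $n$. We call this the *whitening approximation*.

*Part (a).* Call a quantity *negligible* if it is $O\{(\log N)^{-K}\}$ for every $K$, uniformly over retained candidates. Thus $\ell^{-\beta}$, $\ell^KN^{-\beta}$ and $\ell^KN^{-1/2}$ are negligible. Each $\|H\|$ is bounded by a fixed power of $\log N$.

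Put $v=\operatorname{var}(S^0)/N$. Define $\mathcal E$ by (2.4), with $c$, $v$ and $|\varphi_\omega|^2$ in place of their estimators. Lemma 2(a) and the whitening approximation give
$$
\liminf\ \max\mathcal E\ge(n\kappa_n/8)^{1/2}, \tag{A.13}
$$
since every fixed candidate is eventually retained.

We claim that $|\hat c-c|$, $|\hat v-v|$ and $\max_t|\hat\gamma-|\varphi_\omega|^2|$ have negligible expectations, whichever population $Y$ comes from. There are three sources of error.

1. Replacing the data by pure noise changes each of the $O(\ell^d)$ spatial averages, in $L^1$, by at most $N^{-\beta}$ times a power of $\log N$.
2. By Lemma 1(a), each resulting average has standard deviation at most $N^{-1/2}$ times a power of $\log N$.
3. The remaining bias is bounded by the sum of the absolute autocovariances at lags $|h|>\ell$. By (A.1) and (A.2), this is at most $2\sum_i\|\lambda_i\|_1\sum_{|r|>\ell/2}\lambda_i(r)$. As the range of $g$ is at most $\log N$, that is bounded by $\ell^{-\beta}$ times a power of $\log N$.

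This proves the claim. By Markov's inequality and a union bound, $\max|\hat{\mathcal E}-\mathcal E|\le(\log N)^{-5}$ with probability tending to one.

Add the uniform perturbations to the values $\mathcal E$. The probability that some two totals lie within $2(\log N)^{-5}$ of each other is $O\{(\log N)^{-2}\}$. With probability tending to one, $\mathcal C_{\rm sp}$ therefore selects the maximizer of these totals. That maximizer is independent of the data, and its $\mathcal E$ is within $1/\log N$ of $\max\mathcal E$.

It remains to bound the error of a nonrandom retained candidate with $\mathcal E\ge\max\mathcal E-1/\log N$. Let $Y\in\Pi_1$; the other case is symmetric. By (A.6) and (A.7), $(S-ES-S^0)/N^{1/2}$ is negligible in $L^2$.

Truncating $\omega$ at lag $\ell$ changes $S^0/N^{1/2}$ negligibly, by Lemma 1(b). After truncation, its summands are bounded by $N^{-1/2}\log N$, and (A.4) applies with $K=O(\ell^d)$. So the $d_1$ distance between $(S-ES)/N^{1/2}$ and $N(0,v)$ is at most $x^2$, for some negligible $x>0$. It follows that
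$$
P(S\le0)\le P\{N^{-1/2}ES+N(0,v)\le x\}+x .
$$
Condition (3.1) holds by assumption. Using (A.5) and $\|G\Delta\|^2\ge\min_t|\varphi_g\varphi_\omega|^2\|\delta\|^2$, we get
$$
ES\ge\{\mathcal E-o(1)\}(v+1/\log N)^{1/2}\|\delta\|^2 .
$$
Both $\mathcal E$ and $\|\delta\|^2/N^{1/2}$ are bounded away from zero, so $x=o(N^{-1/2}ES)$. By (A.13),
$$
P(S\le0)\le\Phi\{-\|\delta\|^2(n\kappa_n/8N)^{1/2}\}+o(1).
$$
Since $u^*(\|\delta\|)\le\|\delta\|^2(n\kappa_n/8N)^{1/2}$, part (a) follows.

*Part (b).* Take $\chi$ from Lemma 2(b), so that (3.1) holds for every $G$. The assumption on $u^*$ keeps $s$ away from zero, so (A2) holds. Under exact whitening the sites are independent, and $S^0$ and $L$ are uncorrelated. Therefore
$$
M=c(\chi)\|\delta\|^2,\qquad \sigma^2+\sigma_0^2=\|\delta\|^2\operatorname{var}E(\partial\chi\mid\xi_0)+NE\bar\chi^2 .
$$
Let $\eta>0$. Lemma 2(b) and the whitening approximation provide a fixed candidate that satisfies the conditions of Theorem 1(a) and has, for large $N$,
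$$
\frac{M}{(\sigma^2+\sigma_0^2)^{1/2}}\ge(1-\eta)\frac{I\|\delta\|^2}{2(I\|\delta\|^2+2N/n)^{1/2}}\ge(1-\eta)u^*(\|\delta\|).
$$
The second inequality uses $\kappa_n\le I^2$. Holding out $o(n)$ observations does not affect the first.

This candidate is eventually among those compared. Condition on the retained data and apply Hoeffding's (1963) inequality with a union bound. The expected maximum difference between held-out and true error rates is $O\{n^{-1/4}(\log n)^{1/2}\}$. Hence
$$
\mathrm{err}(\mathcal C_{\rm cv})\le\Phi\{-(1-\eta)u^*(\|\delta\|)\}+o(1).
$$
As $\sup_{u\ge0}|\Phi\{-(1-\eta)u\}-\Phi(-u)|\to0$ when $\eta\to0$, the proof is complete. ∎
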